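# Predicting the Limit of Continuation in Regularized ℓ_q Minimization is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse solutions of linear systems are often computed by replacing $\|\mathbf x\|_q^q$ with $\sum_j(\epsilon+x_j^2)^{q/2}$ and lowering $\epsilon$ to zero. We ask what this procedure computes when the minimizer moves along one curve of uniformly nondegenerate local minimizers, with a penalty parameter proportional to $\epsilon^{1-q/2}$. For each fixed rational $q\in(0,1)$, deciding whether the curve ends at a given solution is PSPACE-complete, as a promise problem whose data and nondegeneracy bound are written in binary. Hardness holds even when that solution is the unique sparsest solution and the unique $\ell_r$ minimizer for all $0<r\le1$. It is also PSPACE-hard to predict the limit of reweighted least squares when $\epsilon$ decreases geometrically with a ratio given in binary.

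**Key Words and Phrases:** Sparse Solution, $\ell_q$ Minimization, Continuation, PSPACE
**Mathematics Subject Classification:** 65F10, 65H20, 68Q17, 90C26
**Short Title:** Continuation in Regularized $\ell_q$ Minimization

## 1 Introduction

Let $A$ be an $m\times N$ matrix with $m<N$, and let $A\mathbf x=\mathbf b$ be consistent. A standard substitute for finding the solution with the fewest nonzero entries is the problem

$$\min\{\|\mathbf x\|_q^q:\ A\mathbf x=\mathbf b\},\qquad 0<q<1. \tag{1}$$

Lai and Wang [15] approach (1) through the smooth functional

$$L(\epsilon,\mathbf x)=\sum_{j=1}^N(\epsilon+x_j^2)^{q/2}+\frac1{2\lambda_\epsilon}\|A\mathbf x-\mathbf b\|^2 \tag{2}$$

and the iteration

$$\Big(A^TA+q\lambda_{\epsilon_k}\,\mathrm{diag}\big[(\epsilon_k+|x_j^{(k)}|^2)^{q/2-1}\big]\Big)\mathbf x^{(k+1)}=A^T\mathbf b. \tag{3}$$

They iterate with $\epsilon$ fixed, reduce $\epsilon$, and continue from the point reached, letting $\lambda_\epsilon$ tend to zero with $\epsilon$. We take

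$$\lambda_\epsilon=\lambda\,\epsilon^{1-q/2},\qquad\lambda>0,$$

which is the scaling that arises in the proof of their Theorem 2.2. Related algorithms appear in [5], [7] and [16]. The general strategy is the graduated nonconvexity of [4].

For large $\epsilon$ the functional has one critical point, and the hope is to follow it to the sparse solution. One expects trouble when the minimizer being followed disappears or splits. We ask how hard it is to predict the outcome when neither happens.

Call $(A,\mathbf b,\lambda)$ *$\mu$-regular*, where $\mu>0$, if there is a continuous curve $\mathbf x(\epsilon)$, $0<\epsilon<\infty$, with

$$\nabla L(\epsilon,\mathbf x(\epsilon))=0,\qquad \nabla^2L(\epsilon,\mathbf x(\epsilon))\succeq\mu\,\epsilon^{q/2-1}I. \tag{4}$$

This curve turns out to be unique and to have a limit as $\epsilon\to0$. We call it the *continuation path*, and consider the following problem.

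> **Continuation.** Given rational $A,\mathbf b,\lambda,\mu$ and a rational solution $\mathbf x^*$ of $A\mathbf x=\mathbf b$, all in binary, with the promise that $(A,\mathbf b,\lambda)$ is $\mu$-regular, decide whether $\mathbf x(\epsilon)\to\mathbf x^*$ as $\epsilon\to0$.

Let us recall what is known. Global minimization of (1) and of its penalized version is NP-hard, while some local minimizer of (1) can be found in polynomial time ([11], [6]). Hardness results for critical points of other functions are given in [9] and [1]. These do not concern the particular point that continuation selects. A failure of reweighted least squares for $q=1$ is described in [2], and jumps of the global minimizer under Gaussian smoothing in [13]. The Lasso path can have exponentially many pieces [18], but its end is found by convex programming.

The closest results we know are those of Goldberg, Papadimitriou and Savani [12], who show that homotopy methods for fixed points and games are PSPACE-complete to implement. See also [10] for the simplex method. The paths in [12] may turn back in the parameter and need not consist of minimizers. Here the parameter is monotone, every point is a nondegenerate local minimizer, and the only nonlinearity is one fixed scalar function.

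We prove that Continuation is PSPACE-complete for each fixed rational $q\in(0,1)$. In the hard instances $\mathbf x^*$ is the unique sparsest solution and the unique $\ell_r$ minimizer for every $r\in(0,1]$, so linear programming recovers it. We also show that (3) follows the path when $\epsilon$ decreases slowly enough, which transfers the hardness to the iteration.

The construction makes the minimizer perform a reversible computation. Computing with slowly modulated potential wells is an idea of Keyes and Landauer [14]. Reversible simulation comes from [3] and [17], and squared penalties are used to represent gates in [9]. Our task is to produce such a mechanism from (2) alone and to keep it nondegenerate for all $\epsilon>0$.

In §2 we analyze the path and prove the upper bound. In §3 we show how (2) can imitate certain quartic polynomials. The reduction is in §4.

## 2 Analysis of the Continuation Path

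Fix a rational $q\in(0,1)$. The letters $C,\kappa$ denote positive constants depending only on $q$. Put $\phi(t)=(1+t^2)^{q/2}$. Then

$$\begin{aligned}
\phi''(t)&=q\,(1-(1-q)t^2)(1+t^2)^{q/2-2},\\
\phi'''(t)&=q(2-q)\,t\,((1-q)t^2-3)(1+t^2)^{q/2-3},\\
\phi^{(4)}(t)&=q(2-q)\big(-3+6(3-q)t^2-(1-q)(3-q)t^4\big)(1+t^2)^{q/2-4},
\end{aligned} \tag{5}$$

and

$$|\phi^{(i)}(t)|\le C_i(1+|t|)^{q-i},\qquad i\ge1. \tag{6}$$

With $s=\epsilon^{-1/2}$ and $\xi=s\mathbf x$ we have $L(\epsilon,\mathbf x)=\epsilon^{q/2}\Lambda(s,\xi)$, where

$$\Lambda(s,\xi)=\sum_j\phi(\xi_j)+\frac1{2\lambda}\|A\xi-s\mathbf b\|^2. \tag{7}$$

Thus (4) describes a curve $\xi(s)$ of critical points of $\Lambda$ with $\nabla^2\Lambda\succeq\mu I$.

**Lemma 2.1** *Let $(A,\mathbf b,\lambda)$ be $\mu$-regular. The continuation path is analytic and is the only continuous curve of critical points on $(0,\infty)$. For large $\epsilon$ it is the global minimizer. It has a limit $\mathbf x^0$, and*

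$$\|\mathbf x(\epsilon)-\mathbf x^0\|\le\sqrt{N\epsilon}/\mu. \tag{8}$$

*Moreover $A\mathbf x^0=\mathbf b$, and the columns of $A$ on the support of $\mathbf x^0$ are independent.*

**Proof.** Let $A\hat{\mathbf x}=\mathbf b$. Multiplying $\nabla\Lambda=0$ by $\xi-s\hat{\mathbf x}$ gives $\sum_j\xi_j\phi'(\xi_j)\le Cs\|\hat{\mathbf x}\|_1$. Since $t\phi'(t)$ increases with $|t|$, all critical points tend to $0$ as $s\to0$. The function $\Lambda$ is strictly convex near $0$, so for small $s$ there is just one critical point, the global minimizer. The implicit function theorem and connectedness give uniqueness and analyticity of the path.

Differentiating the gradient equation gives

$$\nabla^2\Lambda\,\xi'=A^T\mathbf b/\lambda,\qquad \nabla^2\Lambda\,(s\xi'-\xi)=\big[\phi'(\xi_j)-\xi_j\phi''(\xi_j)\big]_j. \tag{9}$$

We have $|\phi'(t)-t\phi''(t)|=q(2-q)|t|^3(1+t^2)^{q/2-2}\le1$. Hence $\|d\mathbf x/ds\|\le\sqrt N/(\mu s^2)$, which proves (8).

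The gradient equation keeps $A^T(A\xi-s\mathbf b)$ bounded, so $A\mathbf x^0=\mathbf b$. If $\mathbf h\ne0$ were a null vector of $A$ supported in the support of $\mathbf x^0$, then $\mathbf h^T\nabla^2\Lambda\,\mathbf h=\sum_j\phi''(\xi_j)h_j^2$ would be negative for large $s$. ■

**Theorem 2.1** *Let $(A,\mathbf b,\lambda)$ be $\mu$-regular. There is $\gamma>0$, with $1/\gamma$ bounded by a fixed polynomial in $N,\|A\|,\|\mathbf b\|,1/\lambda,1/\mu$, with the following property. If*

$$\epsilon_0\ge1/\gamma,\qquad(1-\gamma)\epsilon_k\le\epsilon_{k+1}\le\epsilon_k,\qquad\epsilon_k\to0,$$

*then the iteration (3) started from $\mathbf x^{(0)}=0$ converges to $\mathbf x^0$.*

**Proof.** In this proof $O(\cdot)$ hides such a polynomial. Let $w(t)=\phi'(t)/t$ and $M(\xi)=\mathrm{diag}[w(\xi_j)]+A^TA/\lambda$. In the scaled variable, one step of (3) is $\xi\mapsto\xi-M(\xi)^{-1}\nabla\Lambda(s,\xi)$. Since $\phi''\le w$, on the path we have

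$$\mu I\preceq\nabla^2\Lambda\preceq M\preceq KI,\qquad K=1+\|A\|^2/\lambda.$$

A small deviation $\mathbf y$ from $\xi(s)$ is sent to $(I-M^{-1}\nabla^2\Lambda)\mathbf y+O(\|\mathbf y\|^2)$. The linear part has norm at most $1-\mu/K$ with respect to $\|\mathbf y\|_s=(\mathbf y^TM(\xi(s))\mathbf y)^{1/2}$.

By (9), $s\xi'=\xi+O(1)$. Since $w'(t)$ and $tw'(t)$ are bounded, $s\frac d{ds}M(\xi(s))=O(1)$. Therefore $e_k=\|s_k\mathbf x^{(k)}-\xi(s_k)\|_{s_k}$ satisfies, while it is small,

$$e_{k+1}\le(1+O(\gamma))\big((1-\mu/K)e_k+O(e_k^2)\big)+O(\gamma). \tag{10}$$

Also $e_0=O(\sqrt\gamma)$, by (9) and $\xi(0+)=0$. Choose first a radius $r$ and then $\gamma$, both inverse polynomial, so that $e_0\le r$ and (10) preserves $e_k\le r$. Then $\mathbf x^{(k)}-\mathbf x(\epsilon_k)=O(1/s_k)\to0$. ■

The theorem allows any finite number of steps at each value of $\epsilon$.

**Corollary 2.1** *Continuation can be solved in polynomial space.*

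**Proof.** By Lemma 2.1 and Cramer's rule, $\mathbf x^0$ is rational of polynomial bit length. Run (3) with $\epsilon_{k+1}/\epsilon_k\in[1-\gamma,1-\gamma/2]$, storing only the current iterate and the current $\epsilon_k$. Stop at an exponentially small $\epsilon_k$, at which the iterate determines $\mathbf x^0$ by continued fractions. Polynomially many bits suffice to absorb the rounding errors in the last term of (10). ■

## 3 Some Additional Properties of the Regularized Functional

From now on $n$ is a size parameter, and $O(1)$ means a quantity bounded by $2^{p(n)}$ for a polynomial $p$. Choosing a parameter *small* means setting it to $2^{-p(n)}$ for a sufficiently large polynomial $p$. The bounds in $O(\cdot)$ may depend on parameters chosen earlier. They never depend on the parameter being chosen, or on $s$. We make a fixed number of such choices, so all parameters have polynomial bit length.

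A *regular path* of a family $H(t,\mathbf z)$ is a continuous curve $\mathbf z(t)$ of critical points at which $\nabla^2H\succeq\mu I$, with $\mu>0$ and $1/\mu=O(1)$. A *network* is a function

$$H(s,\mathbf z)=\sum_j\phi(\ell_j(s,\mathbf z)),\qquad s>0,$$

where the $\ell_j$ are polynomially many linear forms in $(s,\mathbf z)$ with coefficients $O(1)$. The restriction of (7) to $A\xi=s\mathbf b$ has this form. By (6), the derivatives of a network of orders one to three are $O(1)$ everywhere.

**Lemma 3.1** *Let $H(t,\mathbf z)$ and its first two derivatives in $\mathbf z$ be continuous, and let $\bar{\mathbf z}(t)$ be continuous. Suppose that, for every $t$, we have $\nabla^2H\succeq\mu I$ on the closed ball of radius $r$ about $\bar{\mathbf z}(t)$, and $\|\nabla H(t,\bar{\mathbf z}(t))\|<\mu r$. Then each ball contains exactly one critical point. It depends continuously on $t$ and lies within $\|\nabla H(t,\bar{\mathbf z}(t))\|/\mu$ of the center.*

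**Proof.** The gradient points outward on the boundary, so the minimum over the ball is interior. Strong convexity gives the other assertions. ■

In particular, suppose the third derivatives are $O(1)$ within distance $r$ of a regular path, where $1/r=O(1)$. Then the path survives any perturbation whose gradient and Hessian there are $O(\delta)$ with $\delta$ small, and it moves by $O(\delta)$. Error terms in expansions of functions below include their gradients and Hessians.

Put $\tau=(1-q)^{-1/2}$, $f(u)=\phi(\tau u)$ and $d(s)=\min(1,|s-1|)$. Our first building block comes from one equation in two unknowns:

$$B(s,c)=f(s+c)+f(s-c).$$

Its minimizer splits in two at $s=1$.

**Lemma 3.2** *There is a continuous function $\bar c$, zero on $(0,1]$ and smooth on $(1,\infty)$, such that $\bar c(s)/\sqrt{s-1}$ has a positive limit as $s\downarrow1$, and*

$$|\bar c(s)-s|\le1,\qquad|\bar c(s)-s\bar c\,'(s)|\le C\,d(s)^{-1/2}\quad(s\neq1). \tag{11}$$

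*For all sufficiently small $h>0$ there is a continuous function $c_h$ with $B_c(s,c_h(s))=h$ and $|c_h-\bar c|\le Ch^{1/3}$. With $\nu(s)=d(s)+h^{2/3}$, it satisfies*

$$B_{cc}(s,c)\ge\kappa\nu(s)\quad\text{whenever}\quad|c-c_h(s)|\le\kappa\sqrt{\nu(s)}. \tag{12}$$

**Proof.** For $0<y<f'(1)$, the equation $f'(u)=y$ has two roots $0<u_-<1<u_+$. We first show that

$$f''(u_-)+f''(u_+)>0. \tag{13}$$

Let $a=2/(2-q)>1$ and $J(v)=(\phi'(e^v)/q)^{-a}=e^{-av}+e^{(2-a)v}$. Then

$$J''=a(2-a)J-2(a-1)J'.$$

Multiply by $J'$ and integrate between the points $\log(\tau u_\pm)$, where $J$ takes equal values. We find that $|J'|$ is smaller at the right end. This says $u_+|f''(u_+)|<u_-f''(u_-)$, which implies (13).

By (13), $s=(u_-+u_+)/2$ increases from $1$ to $\infty$ as $y$ decreases. Define $\bar c(s)=s-u_-$ for $s>1$. Then $B_c(s,\bar c)=0$, and $B_{cc}(s,\bar c)$ has a positive lower bound outside each neighborhood of $s=1$. Also

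$$\bar c-s\bar c\,'=\frac{2sf''(u_+)}{f''(u_-)+f''(u_+)}-u_-,$$

which is bounded away from $s=1$ by (6). Away from $s=1$, Lemma 3.1 now gives $c_h$ and (12).

Near $(1,0)$ write $B_c=c\,R(s,c^2)$, where $R(s,y)=2f''(s)+f^{(4)}(s)y/3+\cdots$ is analytic. By (5), $R(1,0)=0$, $R_s<0$ and $R_y>0$. Hence $R$ is a positive analytic multiple of $y-\chi(s)$, where $\chi(1)=0$ and $\chi'(1)>0$. It follows that $\bar c=\sqrt{\max(\chi,0)}$, which gives the remaining claims about $\bar c$.

The function $R(s,c^2)-h/c$ increases for small $c>0$. Let $c_h$ be its zero. Then $c_h(c_h^2-\chi)$ is comparable to $h$, so $0<c_h-\bar c\le Ch^{1/3}$. By uniqueness, this agrees with the previous definition where both apply. Finally,

$$B_{cc}(s,c_h)=h/c_h+2c_h^2R_y\ge\kappa(\nu+c_h^2),$$

since $h^{2/3}$ and $|\chi|$ are both at most $C(h/c_h+c_h^2)$. Together with $|B_{ccc}|\le C|c|$, this gives (12) after decreasing $\kappa$. ■

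A weak bias removes the singular point and selects one branch. Define the *switch*

$$S_\beta(s,c,l)=B(s,c)+\phi(2\beta^5(s-c))+\phi(\beta^5c-\beta^4l). \tag{14}$$

The last term supplies the bias. The middle term will be used only to identify the $\ell_r$ minimizer.

**Lemma 3.3** *Let a network $H$ have a regular path $\mathbf z(s)$. Let $1\le\theta\le2$, let $\ell$ be a linear form with coefficients $O(1)$, and suppose that $l_0=\ell(\theta,\mathbf z(\theta))$ and $1/l_0$ are $O(1)$. For small $\beta$, the network*

$$H(s,\mathbf z)+S_\beta(s/\theta,c,\ell(s,\mathbf z))$$

*has a regular path within $O(\beta^3)$ of $(\mathbf z(s),\pm\bar c(s/\theta))$, where $\pm$ is the sign of $l_0$.*

*For the single switch $S_\beta(s,c,s)$, the constants depend only on $q$, and the second derivative in $c$ is at least $\kappa\beta^6$ within distance $\kappa\beta^3$ of the path.*

**Proof.** Implicit differentiation gives $\mathbf z'=O(1)$, so $\ell(s,\mathbf z(s))-l_0=O(|s-\theta|)$. Put $h=q\beta^9|l_0|$ and $\nu=\nu(s/\theta)$, so that $\beta^6=O(\nu)$. Write the network as $H+(B\mp hc)+E$. Substitute

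$$\mathbf z=\mathbf z(s)+\nu\mathbf Z,\qquad c=\pm c_h(s/\theta)+\sqrt\nu\,Y,$$

and divide by $\nu^2$. The first two parts are critical at the origin. By (12), their Hessian is at least $\mu I$ on a ball of radius $r$, where $1/\mu,1/r=O(1)$ independently of $\beta$. The second derivatives of $E$ are $O(\beta^8)$, so after scaling they are $O(\beta^8/\nu)=O(\beta^2)$.

Now consider the gradient at the center. If $s\ge2\theta$, then $\nu\ge1$ and $\nabla E=O(\beta^4)$. If $s\le2\theta$, then $\nabla_{\mathbf z}E=O(\beta^8)$ and

$$E_c=q\beta^9(l_0-\ell)+O(\beta^{10})=O(\beta^9\nu+\beta^{10}).$$

In both cases the scaled gradient is $O(\beta^4/\sqrt\nu)=O(\beta)$. Lemma 3.1 gives a regular path, displaced by $O(\beta^4)$ in the original variables. The remaining assertions follow from Lemma 3.2. ■

Two switches with slightly different thresholds produce a short pulse. Let $\rho$ be a small power of $1/8$, and set

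$$\eta=\rho^4,\qquad\beta=\eta^{1/3},\qquad\theta=1+\rho^6. \tag{15}$$

Let $c(s)$ be the path of $S_\beta(s,c,s)$.

**Lemma 3.4** *There are a positive integer $G$ and a rational $g_0>0$, depending only on $q$, such that*

$$g(s)=\frac{c(s)-\theta c(s/\theta)}{G\rho^3}$$

*satisfies $|g|\le1$, $g(\theta)\ge g_0$, and $|g(s)|\le C\rho^{1/2}$ for $|s-1|\ge\rho^5$.*

**Proof.** Replacing $c$ by $\bar c$ changes $g$ by at most $C\rho$. Differentiating $t\bar c(s/t)$ in $t$ and using (11), we obtain

$$|\bar c(s)-\theta\bar c(s/\theta)|\le C\int_1^\theta d(s/t)^{-1/2}\,dt.$$

This is always at most $C\rho^3$. It is at most $C\rho^{6-5/2}$ when $|s-1|\ge\rho^5$. At $s=\theta$ the difference equals $\bar c(1+\rho^6)\ge\kappa\rho^3$. ■

The second building block is nondegenerate except near $s=1$, where it acts as a quartic polynomial. Let $\psi(u)=\phi(\sqrt3\,\tau u)$. By (5), the minimum of $\psi''$ on $[0,\infty)$ is attained only at $1$, with $\psi''(1)<0$ and $\psi^{(4)}(1)>0$. Hence

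$$k(s):=6(\psi''(s)-\psi''(1))\ge\kappa\,d(s)^2,\qquad k(s)\le C\,d(s)^2.$$

For an integer $n_0$, define $\alpha>0$ by $n_0\alpha^2\psi''(0)=-12\psi''(1)$. Fix $n_0$ so large that

$$\alpha\le1,\qquad n_0\alpha\ge18,\qquad d_0:=\tfrac32\psi^{(4)}(1)+\tfrac1{24}n_0\alpha^4\psi^{(4)}(0)>0. \tag{16}$$

For parameters $a_2,a_3=O(1)$, put $s_\pm=(1\pm\eta a_3)s$ and define the *cell*

$$U(s,u)=\sum_\pm\big[\psi(s_\pm\pm2u)+2\psi(s_\pm\mp u)\big]+n_0\,\psi\big(\alpha(1+\eta^2a_2)u\big). \tag{17}$$

Integer coefficients stand for repeated terms.

**Lemma 3.5** *Uniformly for $s>0$ and $u=O(1)$,*

$$\eta^{-4}\big(U(s,\eta u)-U(s,0)\big)=\eta^{-2}k(s)u^2+p_s(u)+O(\eta).$$

*Here $p_s$ is a combination of $u^2,u^3,u^4$, the coefficients of $p_s-p_1$ are $O(d(s))$, and*

$$p_1(u)=d_0u^4+2a_3\psi^{(4)}(1)u^3+\big(3a_3^2\psi^{(4)}(1)-12a_2\psi''(1)\big)u^2.$$

**Proof.** Expand (17) in $u$. The linear terms cancel. The coefficients of $u^2,u^3,u^4$ are, respectively,

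$$\begin{gathered}
k(s)+\eta^2\big(3a_3^2s^2\psi^{(4)}(s)-12a_2\psi''(1)\big)+O(\eta^4),\\
2\eta a_3s\psi^{(4)}(s)+O(\eta^3),\\
\tfrac32\psi^{(4)}(s)+\tfrac1{24}n_0\alpha^4\psi^{(4)}(0)+O(\eta^2).
\end{gathered}$$

By (6), these coefficients and remainders are bounded uniformly in $s$, as is the fifth derivative in $u$. ■

Thus the cubic and quadratic coefficients of $p_1$ can be prescribed freely. We now connect the cells to the pulse.

**Proposition 3.1** *Let $P=\sum_i\ell_i^4+P_3+P_2$ be a rational polynomial of polynomial size in $\mathbf Z=(Z_0,\dots,Z_D)$, where the $\ell_i$ are given rational linear forms and $P_j$ is homogeneous of degree $j$. Suppose that*

$$P(\mathbf Z)+(Z_0-g)^2,\qquad|g|\le1,$$

*has a regular path $\mathbf Z^*(g)=O(1)$ with $\mathbf Z^*(0)=0$. Then one can construct in polynomial time a network in variables $(\zeta,c_1,c_2)$ with a regular path on which*

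$$\zeta=O(1),\qquad c_1=s+O(1),\qquad c_2=s/\theta+O(1),$$

*and $\|\zeta(\theta)/\eta-\mathbf Z^*(g)\|\le1/8$ for some $g\in[g_0,1]$.*

**Proof.** Choose $\delta$ small. Let the forms $v_j$ be the $\ell_i$, together with $\delta$ times every sum of one, two or three variables, repetitions allowed. By polarization, their squares span the quadratic forms and their cubes span the cubic forms. Assign to each $v_j$ a cell $U_j$ with rational parameters, so that

$$\sum_jp_{j,1}(v_j(\mathbf Z))=d_0P(\mathbf Z)+O(\delta)$$

coefficientwise. Next choose $\rho$ small, and use (15). With $\omega=\sqrt{2d_0/q}$, define

$$H=\sum_jU_j(s,v_j(\zeta))+S_\beta(s,c_1,s)+S_\beta(s/\theta,c_2,s/\theta)+\phi\big(\omega[\eta\zeta_0-\rho^5(c_1-\theta c_2)/G]\big). \tag{18}$$

Substitute $\zeta=\eta\mathbf Z$, $c_1=c(s)+\eta Y_1$ and $c_2=c(s/\theta)+\eta Y_2$. The argument of the last term becomes

$$\omega\eta^2\big[Z_0-g(s)-\rho(Y_1-\theta Y_2)/G\big].$$

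Let $\tilde g$ be $g$ times a continuous cutoff with values in $[0,1]$, equal to $1$ for $d(s)\le\rho^5$ and to $0$ for $d(s)\ge2\rho^5$. By Lemma 3.4, $|g-\tilde g|\le C\rho^{1/2}$. Up to a function of $s$ alone, Lemma 3.5 gives

$$\eta^{-4}H=W_s(\mathbf Z)+d_0\big[P(\mathbf Z)+(Z_0-\tilde g(s))^2\big]+T_1(s,Y_1)+T_2(s,Y_2)+O(\delta)+O(\rho^{1/2}),$$

where

$$W_s=\eta^{-2}k(s)\sum_jv_j^2+\sum_j(p_{j,s}-p_{j,1})(v_j).$$

By Lemma 3.3, $T_i$ is critical at $Y_i=0$ and has second derivative at least $\kappa$ for $|Y_i|\le\kappa$.

We apply Lemma 3.1 with center $(\mathbf Z^*(\tilde g(s)),0,0)$. Within unit distance of the center,

$$\nabla^2W_s\succeq\big(\kappa\delta^2\eta^{-2}d(s)^2-O(d(s))\big)I\succeq-O(\eta^2)I.$$

If $d(s)\ge2\rho^5$, the center is the origin, where $\nabla W_s=0$. Otherwise $\nabla W_s=O(\rho^2)$ at the center. The remaining explicit terms are critical at the center, and they are strongly convex on a ball about it, with bounds independent of $\delta$ and $\rho$. Lemma 3.1 therefore gives the path. At $s=\theta$ we have $\tilde g=g(\theta)\ge g_0$. ■

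## 4 Computation Along the Continuation Path

We first recall a standard consequence of reversible simulation (cf. [8]).

**Lemma 4.1** *Let $\mathcal L$ be a language in PSPACE. From a word one can compute in polynomial time Boolean circuits for a permutation $F$ of a Boolean cube and for $F^{-1}$, a point $\mathbf p_0$ with first bit $0$, and a power of two $T$ in binary, such that the first bit of $F^T(\mathbf p_0)$ is $0$ exactly when the word is in $\mathcal L$.*

**Proof.** By [3] or [17], $\mathcal L$ is decided by a reversible Turing machine in polynomial space. Its successor map is an injective partial map on configurations, and it and its inverse are computable in polynomial time. Add a direction bit, flipped whenever no move in the current direction is possible. This gives a permutation.

Let $T$ exceed twice the number of configurations. Add a counter modulo $2T$, incremented at each visit to a rejecting halting configuration. Finally, add a first bit that is flipped whenever the counter changes between zero and nonzero. ■

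**Lemma 4.2** *From these data one can compute in polynomial time a polynomial $P$ satisfying the hypotheses of Proposition 3.1, such that $Z_1^*(g)$ is within $1/8$ of the first bit of $F^T(\mathbf p_0)$ for all $g\in[g_0,1]$.*

**Proof.** *Step 1: two registers.* Extend $F$ and $F^{-1}$ to polynomial maps by reading NOT as $1-x$ and AND as $xy$. On the solid cube all gate values lie in $[0,1]$. For vectors $\mathbf u,\mathbf v$ and numbers $\sigma_1,\sigma_2$, put

$$\begin{aligned}
E_1&=\sum_iu_i^2(1-u_i)^2+\|\mathbf v-(1-\sigma_1)\mathbf u-\sigma_1F(\mathbf u)\|^2,\\
E_2&=\sum_iv_i^2(1-v_i)^2+\|\mathbf u-(1-\sigma_1)\mathbf v-\sigma_1F^{-1}(\mathbf v)\|^2,\\
E&=\sigma_2E_1+(1-\sigma_2)E_2.
\end{aligned}$$

Let $\mathbf p_i=F^i(\mathbf p_0)$. As $(\sigma_1,\sigma_2)$ goes around the unit square, move the registers as follows.

| $(\sigma_1,\sigma_2)$ | $\mathbf u$ | $\mathbf v$ |
|---|---|---|
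| $(0,1)\to(1,1)$ | $\mathbf p_i$ | $(1-\sigma_1)\mathbf p_i+\sigma_1\mathbf p_{i+1}$ |
| $(1,1)\to(1,0)$ | $\mathbf p_i$ | $\mathbf p_{i+1}$ |
| $(1,0)\to(0,0)$ | $\sigma_1\mathbf p_i+(1-\sigma_1)\mathbf p_{i+1}$ | $\mathbf p_{i+1}$ |
| $(0,0)\to(0,1)$ | $\mathbf p_{i+1}$ | $\mathbf p_{i+1}$ |

Each $E_j$ with positive weight vanishes along this motion. It is the squared norm of a map whose Jacobian there is triangular with diagonal entries $\pm1$, after reordering the variables. The entries of that Jacobian are $O(1)$, and hence so are those of its inverse. The motion is therefore a regular path of $E$, and each circuit of the square applies $F$ once.

We also need bounds near this path. Consider an arithmetic circuit of polynomial size whose values at some point are $O(1)$. By induction over the gates, sufficiently small complex perturbations of the inputs, and additive errors at the gates, change every value by at most $1$. The admissible radius $r$ satisfies $1/r=O(1)$. Cauchy's estimates then bound the derivatives of orders at most three by $O(1)$ on a smaller ball. This justifies our uses of Lemma 3.1 below.

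*Step 2: the clock.* Let $[x]=(1+|x|-|x-1|)/2$ be truncation to $[0,1]$, and let $\Delta(t)=\mathrm{dist}(t,\mathbb Z)$. Set

$$t=T[g/g_0],\qquad\sigma_1=\big[4\Delta(t+\tfrac18)-\tfrac12\big],\qquad\sigma_2=\big[4\Delta(t+\tfrac38)-\tfrac12\big].$$

As $g$ goes from $0$ to $g_0$, the square is traversed $T$ times. For other values of $g$ the clock is stationary.

On $[0,2T]$, the function $\Delta$ is computed by the folds $t\mapsto|t-2^i|$ for $2^i=T,T/2,\dots,1$, followed by $t\mapsto\frac12-|t-\frac12|$. So the clock uses only affine operations and polynomially many absolute values.

Let $\pi(y)=(3y-y^3)/2$. This odd map preserves $[0,1]$. It satisfies $\pi(y)\ge5y/4$ on $[0,\frac12]$ and $1-\pi(y)\le\frac34(1-y)$ on $[\frac12,1]$. Hence $x\,\pi^{\circ i}(x/R)$ approximates $|x|$ on $[-R,R]$ within $\delta$ after $i\le C\log(R/\delta)$ iterations. Replace every absolute value in this way, with $\delta$ small.

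We obtain an arithmetic circuit $\tilde E(g,\mathbf u,\mathbf v)$ of polynomial size. By Lemma 3.1 it has a regular path in $(\mathbf u,\mathbf v)$, as close as desired to the previous one.

*Step 3: degree four.* Using $4xy=(x+y)^2-(x-y)^2$, write the circuit with gates $y_i=l_i^2$ and output $l_{\rm out}$. Here each $l_i$ and $l_{\rm out}$ is an affine function of the inputs and of earlier gates. Replace the input $g$ by a variable $Z_0$, let $\mathbf Z=(Z_0,\mathbf u,\mathbf v,\mathbf y)$, and for a new small $\delta$ put

$$Q_g(\mathbf Z)=(Z_0-g)^2+\sum_i(y_i-l_i^2)^2+\delta^2l_{\rm out}.$$

Make the triangular change of variables $\delta r_0=Z_0-g$, $\delta r_i=y_i-l_i^2$. The bounds of Step 1 give

$$\delta^{-2}Q_g=\|\mathbf r\|^2+\tilde E(g,\mathbf u,\mathbf v)+O(\delta).$$

This has a regular path. At a critical point the Hessian transforms by congruence. Once $\delta$ is fixed, the Jacobian and its inverse are $O(1)$, so $Q_g$ also has a regular path. The quartic part of $Q_g$ is a sum of fourth powers of linear forms.

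Finally, compute a sufficiently accurate rational approximation to the point of the path at $g=0$. This can be done by Newton's method in the last coordinates, starting from $\mathbf r=0$ and $\mathbf u=\mathbf v=\mathbf p_0$. Move the origin to that approximation, and subtract from every $Q_g$ the small linear term of $Q_0$. The path survives, and by uniqueness it now passes exactly through $0$ at $g=0$. Up to a function of $g$, the result is $P+(Z_0-g)^2$ with $P$ of the required form. The translation barely changes $Z_1=u_1$, because the first bit of $\mathbf p_0$ is $0$. ■

We can now prove the main result.

**Theorem 4.1** *Fix a rational $q\in(0,1)$ and a language $\mathcal L$ in PSPACE. From a word one can compute in polynomial time rational $A,\mathbf b,\lambda,\mu$ and two distinct rational solutions $\mathbf x^+,\mathbf x^-$ of $A\mathbf x=\mathbf b$ with the following properties.*

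*(i) The triple $(A,\mathbf b,\lambda)$ is $\mu$-regular.*

*(ii) The continuation path ends at $\mathbf x^+$ if the word is in $\mathcal L$, and at $\mathbf x^-$ otherwise.*

*(iii) Every solution other than $\mathbf x^+$ has at least twice as many nonzero entries as $\mathbf x^+$, and has larger $\ell_r$ quasi-norm for every $r\in(0,1]$.*

**Proof.** Take the network (18) for the polynomial of Lemma 4.2, and let $\ell=\eta s/2-\zeta_1$. On the path at $s=\theta$ we have $\eta/8\le|\ell|\le\eta$, and $\ell>0$ exactly when the word is in $\mathcal L$. Add a third switch $S_{\beta'}(s/\theta,c_3,\ell)$ with $\beta'$ small. Its definition does not depend on the sign of $\ell$. By Lemma 3.3, the new network has a regular path in $\mathbf z=(\zeta,c_1,c_2,c_3)$ with

$$\mathbf z(s)=s\mathbf z^\pm+O(1),\qquad\mathbf z^\pm=(0,\,1,\,1/\theta,\,\pm1/\theta), \tag{19}$$

where the sign gives the answer.

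Let $N_0$ be the number of terms so far. For each coordinate $z_i$, add $2N_0$ copies of $\phi(\delta'(z_i-sz_i^+))$ with $\delta'$ small. Their gradients and Hessians are $O(\delta')$ everywhere, so the path and (19) survive.

Every form in the network is a rational form multiplied by one of the algebraic constants $1,\tau,\sqrt3\tau,\sqrt3\tau\alpha,\omega$. Round these constants to rationals with a small relative error $\delta''$, rounding equal constants equally. By (6), the first two derivatives of $\phi((1+\delta'')t)-\phi(t)$ are $O(\delta'')$ on the whole line. Again the path and (19) survive. Call the resulting network $H$.

Write its vector of forms as $V\mathbf z+s\mathbf v_0$. The matrix $V$ has full column rank. Choose a rational matrix $A$ of full row rank whose kernel is the range of $V$, and set

$$\mathbf b=A\mathbf v_0,\qquad\mathbf x^\pm=V\mathbf z^\pm+\mathbf v_0.$$

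Substitute $\xi=V\mathbf z+s\mathbf v_0+\sqrt\lambda\,A^T(AA^T)^{-1}\mathbf r$ in (7). For $\|\mathbf r\|\le1$ we obtain

$$\Lambda=H(s,\mathbf z)+\tfrac12\|\mathbf r\|^2+O(\sqrt\lambda),$$

uniformly in $s$ and $\mathbf z$. For small $\lambda$, Lemma 3.1 gives a regular path of $\Lambda$ with $\xi(s)=s\mathbf x^\pm+O(1)$. This proves (i), with $\mu$ small, and (ii).

Every other solution is $\mathbf x^++V\mathbf h$ with $\mathbf h\ne0$. It has at least $2N_0$ nonzero entries among the added copies, while $\mathbf x^+$ has at most $N_0$ nonzero entries in all. For the $\ell_r$ assertion, let $S$ be the support of $\mathbf x^+$. By subadditivity of $|t|^r$, it suffices to prove

$$\sum_{j\in S}|(V\mathbf h)_j|^r<\sum_{j\notin S}|(V\mathbf h)_j|^r. \tag{20}$$

We compare the two sides block by block.

In a cell (17), let $u$ be the increment of its argument. Apart from a common factor at least $1$, the first six terms contribute at most $8|u|^r$ to the left side. The last $n_0$ terms vanish at $\mathbf z^+$, and by (16) they contribute at least $n_0(\alpha/2)^r|u|^r\ge9|u|^r$ to the right side. Each cell thus leaves a surplus of at least $|u|^r$.

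In a switch (14), the two terms with the factor $s-c$ vanish at $\mathbf z^+$. They dominate the contribution of the increment of $c$ to the other two terms. In the third switch there remains at most $|(\beta')^4h_{\zeta_1}|^r$. This is covered by the surplus of the cell whose argument is a fixed multiple of $\zeta_1$, since $\beta'$ was chosen later and small.

The last term of (18) vanishes at $\mathbf z^+$. So do the added copies, and they make (20) strict. ■

**Corollary 4.1** *For each fixed rational $q\in(0,1)$, Continuation is PSPACE-complete. It is also PSPACE-hard to decide whether the iteration (3), with $\mathbf x^{(0)}=0$ and $\epsilon_k=\gamma^{-1}(1-\gamma)^k$, converges to the sparsest solution, when $A,\mathbf b,\lambda,\gamma$ are given in binary. Both hardness statements hold for systems satisfying (iii).*

**Proof.** Take $\mathbf x^*=\mathbf x^+$, and combine Theorem 4.1 with Corollary 2.1 and Theorem 2.1. ■

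Theorem 2.5 of [15] states that critical points with $\epsilon,\lambda_\epsilon\to0$ have a subsequence converging to a minimizer of (1). The comparison of function values in its proof applies to global minimizers. The negative instances above show that the statement does not extend to all critical points, or even to the continuation path.

Our result is a worst-case one. The matrices constructed have repeated rows in a basis of their kernel, and we do not claim that they are of completely full rank in the sense of [15]. Their entries have exponentially different magnitudes, and $\lambda,\mu,\gamma$ are exponentially small. Some exponential scale is unavoidable unless P = PSPACE, because the algorithm of Corollary 2.1 runs in time polynomial in the input length and in $\|A\|,\|\mathbf b\|,1/\lambda,1/\mu$.
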